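# ONE RESTRICTION MAKES REPLICATOR DYNAMICS IN HIDDEN MATCHING PENNIES UNIVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two teams play Matching Pennies through Boolean functions of their members' actions, the Replicator Dynamics are typically periodic. For XOR teams, Mladenovic, Sakos, Gidel and Piliouras showed that restricting the members' mixed strategies leads to convergence or to cycles. We prove that this dichotomy fails for other Boolean functions, already with one inequality imposed on one member. Given any smooth orientation-preserving embedding of a convex body of dimension at least two into its interior, we construct a team whose return map, on an attracting invariant set, approximates that embedding times a contraction in $C^r$. The team's function agrees with XOR on all but an arbitrarily small fraction of inputs, and the opposing team may use any nonconstant function. In particular, hyperbolic attractors with any number of unstable directions attract open sets of initial conditions. We give no bound on the size of the team or of these open sets.

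## 1 INTRODUCTION

In a hidden game, the players control the inputs of nonlinear maps whose outputs enter a simple payoff. A basic example is Matching Pennies between two teams. Each member independently picks a bit, and each team plays a Boolean function of its bits. Although the game may have many players, its Replicator Dynamics (RD) are very regular: if the equilibria are isolated, almost every orbit is periodic (Piliouras & Schulman, 2018).

Mladenovic et al. (2022) studied what remains of this regularity when each member's mixed strategy is confined to an interval. For two XOR teams, they obtain convergence to a point if no member can play the uniform strategy (their Theorem 4). If both teams have a member who can, they obtain convergence to a set cut out by explicit invariant functions (their Theorem 5). Since the unrestricted theory covers general Boolean functions, one might expect the converge-or-cycle dichotomy to do so too.

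**Our contributions.** We show that one inequality on one member allows essentially arbitrary dynamics. The return map can approximate any orientation-preserving embedding of a convex body into its interior, times a contraction, on an invariant set that attracts an open set of initial conditions (Theorem 2). For suitable teams, almost every orbit from an open set is therefore chaotic (Theorem 3). The restrictions cannot be reduced further. Without the inequality, or if the team's function is monotone in the restricted member, the oscillations we study are periodic (Proposition 2).

## 2 RELATED WORK

The closest works are the two just discussed. The reduction of two-team play to a planar conservative system is due to Piliouras & Schulman (2018), and our Proposition 1 adapts it to restrictions. Vlatakis-Gkaragkounis et al. (2019) prove periodicity and recurrence for gradient dynamics in hidden bilinear games, and Sakos et al. (2023) prove convergence of preconditioned dynamics in hidden monotone games. Non-convergence is known in two-team games (Kalogiannis et al., 2021) and under two-sided Polyak–Łojasiewicz conditions (Mourrat, 2026).

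Chaos in RD was observed by Sato et al. (2002). Andrade et al. (2021; 2023) showed that RD in general matrix games approximate arbitrary flows and simulate Turing machines. There the complexity is already present in the unrestricted dynamics. Here the outer game is always Matching Pennies, and the complexity is created by the restriction.

Several of our tools are borrowed. That grazing a boundary can produce chaos is familiar in piecewise-smooth dynamics (Nordmark, 1991; di Bernardo et al., 2008). Building diffeomorphisms from a limited family of flows is a standard idea in geometric control (Agrachev & Caponigro, 2009). Our Boolean approximation is a relative of the one-bit Bernstein approximation of Güntürk & Li (2023).

## 3 PRELIMINARIES

We write actions as signs and describe a mixed strategy by its mean, so the uniform strategy is $0$.

**Definition 1** (2-Team Hidden Matching Pennies). *Let $f:\{\pm1\}^{n_1}\to\{\pm1\}$ and $g:\{\pm1\}^{n_2}\to\{\pm1\}$ have multilinear extensions $F$ and $G$. At means $x=(x_0,\dots,x_{n_1-1})\in(-1,1)^{n_1}$ and $y\in(-1,1)^{n_2}$, team 1 shares the payoff $F(x)G(y)$ and team 2 shares its negative.*

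For XOR, $F(x)=\prod_i x_i$. The RD are

$$\dot x_i=\eta_1(1-x_i^2)\,\partial_iF(x)\,G(y),\qquad \dot y_j=-\eta_2(1-y_j^2)\,\partial_jG(y)\,F(x).\tag{D1}$$

Equal sharing gives $\eta_k=1/n_k$. Our results hold for all $\eta_1,\eta_2>0$.

Fix any $\beta\in(-1,1)$ and impose the single restriction $x_0\le\beta$. We call $\{x_0=\beta\}$ the *wall*. As in Mladenovic et al. (2022), member $0$ *halts*, meaning $\dot x_0=0$, when it is on the wall and (D1) prescribes a positive velocity. This is a projected dynamical system on a half-space, so forward solutions exist and are unique (Dupuis & Nagurney, 1993).

### 3.1 STROKES

Team 1 ascends $F$ while $G>0$ and descends $F$ while $G<0$. Put $V_i=(1-x_i^2)\partial_iF$.

**Definition 2** (Stroke). *Let $\varepsilon\in\{\pm1\}$ and $\varepsilon F(x)<0$. Solve $dx/d\tau=\varepsilon V(x)$ from $x$, with halting, until the first $\tau_*>0$ such that*

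$$\int_0^{\tau_*}F(x(\tau))\,d\tau=0 .$$

*If $\tau_*$ exists, this path is an upstroke ($\varepsilon=1$) or a downstroke ($\varepsilon=-1$). The return map $R$ is a downstroke followed by an upstroke.*

The function $\varepsilon F$ is nondecreasing along the path, so $J(\tau)=\int_0^\tau\varepsilon F$ is convex. Hence $\tau_*$ is the only positive zero of $J$, and $\varepsilon F>0$ at the end of a stroke.

Call $y^\circ\in(-1,1)^{n_2}$ a *regular zero* if $G(y^\circ)=0$ and $\nabla G(y^\circ)\ne0$. Every nonconstant $g$ has one: take an edge of the cube on which $g$ changes sign, and move it slightly inward.

**Proposition 1.** *Let $y^\circ$ be a regular zero, and suppose there is a stroke from $x$ to $x'$. The restricted RD carry $(x,y^\circ)$ to $(x',y^\circ)$ in finite time. In between, $G\neq0$ and team 1 follows the stroke.*

Thus $R$ describes the actual play, whatever the opponent and the rates.

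**Proposition 2.** *If an orbit performs a stroke as in Proposition 1 without halting, it is periodic from the start of that stroke. This applies to every stroke if there is no restriction, and to at least one of any two consecutive strokes if $f$ is monotone in member $0$.*

### 3.2 REGULAR STROKES

Definition 2 makes sense for any smooth $F$ and any field $V$ equal to $\nabla F$ times a smooth positive diagonal matrix. We use it in this generality. A stroke starting on the wall is *regular* if, for some $\tau_1\in(0,\tau_*)$:

- $\varepsilon V_0<0$ at $\tau=0$;
- $x_0<\beta$ on $(0,\tau_1)$;
- $x_0=\beta$ and $\varepsilon V_0>0$ on $[\tau_1,\tau_*]$.

**Lemma 1.** *Suppose the strokes from a compact subset of the wall are regular. They remain regular under small changes of the starting point in the wall, and under $C^{r+1}$-small changes of $(V,F)$ near the paths. Their endpoints are smooth functions of the starting point, and these functions vary continuously in $C^r$. Integrals of continuous functions along the strokes also vary continuously.*

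The proofs for this section are in §A.1.

## 4 UNIVERSALITY UNDER A SINGLE RESTRICTION

**Definition 3** (Target). *A target consists of a compact convex set $K\subset\mathbb R^d$ with nonempty interior, $d\ge2$, and a smooth orientation-preserving embedding $\Phi$ of a neighborhood of $K$ into $\mathbb R^d$ with $\Phi(K)\subset\operatorname{int}K$. We write*

$$C=[-1,1]\times K,\qquad \widehat\Phi(u,v)=(u/2,\Phi(v)),\qquad D=d+1 .$$

### 4.1 WARM-UP: A SMOOTH TEAM

First replace the unrestricted members of team 1 by a vector $z\in\mathbb R^D$. Replace $F$ by a smooth function $P(x_0,z)$ that is affine in $x_0$, and let

$$V=\big((1-x_0^2)\,\partial_0P,\ \nabla_zP\big).\tag{D2}$$

For a downstroke followed by an upstroke, define

$$\mathcal H=\int_{\rm up}\nabla_z^2P\,d\tau-\int_{\rm down}\nabla_z^2P\,d\tau .$$

This matrix will govern stability once each $z_j$ is replaced by a block of members.

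**Theorem 1.** *For every target, $r\ge1$ and $\delta>0$, there are a smooth $P$, affine in $x_0$, and an affine bijection $\iota:\mathbb R^D\to\{\beta\}\times\mathbb R^D$ with the following properties. On $\iota(C)$, both strokes defining $R$ are regular, all diagonal entries of $\mathcal H$ are positive, and*

$$\|\iota^{-1}R\,\iota-\widehat\Phi\|_{C^r(C)}<\delta .$$

The construction starts from a periodic orbit that touches the wall at both turning points. Near this orbit, halting at one end removes energy from the oscillation, and halting at the other end supplies it. Halting also displaces $x_0$ slightly, so the upstroke no longer retraces the downstroke. We amplify this displacement and apply $\Phi$ on the upstroke only.

### 4.2 THE BOOLEAN CASE

Let team 1 consist of member $0$ and $D$ blocks of $N$ members. Call $f$ *block-symmetric* if it is invariant under permutations within each block. Call a state *synchronized* if, for each $j$, all members of block $j$ have a common mean $z_j/\sqrt N$. Write $F^{(N)}(x_0,z)$ for the value of $F$ at such a state.

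**Proposition 3.** *Let $P$ be smooth and affine in $x_0$, let $Q\subset\mathbb R^D$ be a closed ball, and let $r\geq 1$ and $\delta,\delta'>0$. There is $c>0$ such that, for infinitely many $N$, some block-symmetric $f$ agrees with XOR on at least a $1-\delta$ fraction of inputs and satisfies*

$$\|c^{-1}F^{(N)}-P\|_{C^r([-1,1]\times Q)}<\delta' .$$

This transfers Theorem 1 to the synchronized states, which have measure zero. The condition on $\mathcal H$ makes them attracting.

**Theorem 2** (Universality). *For every target, $\beta\in(-1,1)$, $r\ge1$ and $\delta>0$, there is a Boolean function $f$ with the following properties.*

1. *It agrees with XOR on at least a $1-\delta$ fraction of inputs.*
2. *For some affine injection $\iota$ of $C$ into the wall, $R(\iota(C))\subset\iota(\operatorname{int}C)$ and $\|\iota^{-1}R\,\iota-\widehat\Phi\|_{C^r(C)}<\delta$.*
3. *There is a relatively open subset $\mathcal N\supset\iota(\operatorname{int}C)$ of the wall on which $R$ is smooth, with $R(\mathcal N)\subset\mathcal N$. The iterates of every point of $\mathcal N$ approach $\iota(C)$ exponentially.*
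4. *For every nonconstant $g$ and all $\eta_1,\eta_2>0$, there is a nonempty open set $U$ of initial states whose orbits stay in a compact subset of the open cube. Each orbit reaches a state $(x,y^\circ)$ with $x\in\mathcal N$ and $y^\circ$ a regular zero. It then visits $(Rx,y^\circ),(R^2x,y^\circ),\dots$ at every second zero of $G$. The entry map $U\to\mathcal N$ is a surjective submersion.*

The proofs are in §A.2.

**Example 1** (Noninvertible maps). Let $\psi:K\to\operatorname{int}K$ be any smooth map, and let $B$ be the closed unit ball of $\mathbb R^d$. For small $h>0$, the map $(v,v')\mapsto(\psi(v)+hv',-hv)$ is a target on $K\times B$, since it is injective with Jacobian determinant $h^{2d}$. Hence return maps also approximate $(u,v,v')\mapsto(u/2,\psi(v),0)$.

## 5 CHAOTIC ATTRACTORS IN THE RESTRICTED SETTING

Hyperbolic attractors survive $C^1$ perturbations, so Theorem 2 yields statements about all time.

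**Theorem 3.** *For every $k\ge1$, $\beta\in(-1,1)$ and $\delta>0$, there is an $f$, agreeing with XOR on at least a $1-\delta$ fraction of inputs, whose return map has a transitive hyperbolic attractor $\Lambda$ with $k$ unstable directions. For every nonconstant $g$ and all rates, there is a nonempty open set $U'$ of initial states such that:*

1. *For almost every initial state in $U'$, the returns equidistribute according to a fixed measure with support $\Lambda$. These orbits converge neither to a point nor to a closed orbit.*
2. *If $n_2=1$, every continuous invariant function of the restricted RD is constant on $U'$.*

The proof is in §A.3.

To compare with Mladenovic et al. (2022), take $\beta>0$ and $g=\mathrm{XOR}$. Our orbits stay in a compact subset of the open cube. We may therefore complete the restriction to compact intervals for all members, each containing the uniform strategy, without any added bound becoming active. All hypotheses of their Theorem 5 then hold, except that at most a $\delta$ fraction of one truth table has changed.

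## 6 DISCUSSION

The regularity of unrestricted two-team play comes from each stroke undoing the previous one. A single inequality breaks this cancellation, and the difference between the two strokes can then be prescribed almost freely. Any extension of the converge-or-cycle dichotomy must therefore use structure of the Boolean functions.

Our construction is qualitative. We do not estimate $n_1$ or the measure of the basin. Closeness to XOR refers to truth tables: near the uniform strategy the extension of XOR is extremely small, and the altered entries dominate the dynamics. It would be interesting to find the smallest chaotic team, and to decide whether monotone teams can be chaotic under two-sided restrictions.

## A OMITTED PROOFS

### A.1 OMITTED PROOFS OF SECTION 3

**Proof of Proposition 1.** Let $Y(\phi)$ solve $Y_j'=(1-Y_j^2)\partial_jG(Y)$ with $Y(0)=y^\circ$. The function $G(Y(\phi))$ is strictly increasing and vanishes at $0$. Hence $E(\phi)=\int_0^\phi G(Y)$ increases strictly from $0$ to $\infty$ as $\phi$ moves away from $0$ in either direction.

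Let $x(\tau)$ be the stroke, and solve

$$\dot\tau=\varepsilon\eta_1G(Y(\phi)),\qquad \dot\phi=-\eta_2F(x(\tau))$$

from $(0,0)$. This system conserves $\eta_1E(\phi)+\eta_2J(\tau)$. Initially $\varepsilon\dot\phi>0$, so the solution moves, with $\tau$ increasing, along the compact arc

$$\{\eta_1E(\phi)=-\eta_2J(\tau),\quad \varepsilon\phi\ge0,\quad 0\le\tau\le\tau_*\}.$$

On this arc $\phi$ vanishes only at the endpoints, where $F\ne0$. The arc therefore contains no rest point, and the solution reaches $(\tau_*,0)$ in finite time. Halting commutes with multiplying the velocity by a nonnegative number, so $(x(\tau(t)),Y(\phi(t)))$ solves the restricted RD. ∎

**Proof of Proposition 2.** The reversed path solves the free equation with the opposite sign and respects $x_0\le\beta$. It therefore solves the equation with halting. The integral of $F$ along it vanishes, so by uniqueness it is the next stroke. Proposition 1 now closes the orbit. If $f$ is monotone in member $0$, then $V_0$ never changes sign, so halting can occur for only one value of $\varepsilon$. ∎

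**Proof of Lemma 1.** A regular stroke follows the smooth flow of $\varepsilon V$ until $\tau_1$. It then follows the smooth flow obtained by freezing $x_0$. The time $\tau_1$ is a simple root of $x_0=\beta$, and $\tau_*$ is a simple root of $J=0$. The sign conditions are open. So is the condition $x_0<\beta$ on $(0,\tau_1)$, because the path is transverse to the wall at both ends. The claims follow from the implicit function theorem, smooth dependence of flows, and compactness. ∎

### A.2 OMITTED PROOFS OF SECTION 4

Call a smooth function $W(s,\xi,v)$ on $\mathbb R\times\mathbb R\times\mathbb R^d$ *admissible* if it is affine in $\xi$ and vanishes for $|s|\ge1/4$. Given $m_*>0$, let $T$ be the transport from $s=-1/4$ to $s=1/4$ under

$$d\xi/ds=m_*\,\partial_\xi W,\qquad dv/ds=\nabla_vW .\tag{1}$$

Let $H=\int\nabla_v^2W\,ds$, evaluated along the solution.

**Lemma 2.** *Given a target, $r$ and $\delta$, there are a smooth $\widetilde\Phi$ with $\|\widetilde\Phi-\Phi\|_{C^r(K)}<\delta$ and a number $L_0>0$ with the following property. For all $m_*>0$, $L\ge L_0$ and $0<\nu<1<\alpha$, and all sufficiently large $p_*$, some admissible $W$ satisfies, for every $(\xi,v)\in C$,*

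$$T(p_*+\xi,v)=(p_*+\xi,v)\quad\text{with }H=0,\tag{2}$$

$$T(\nu p_*+\xi,v)=(\alpha p_*+L\xi,\widetilde\Phi(v))\quad\text{with }H\succeq I.\tag{3}$$

*Proof.* A *move* is the time-one flow of (1) for a potential that is independent of $s$ and affine in $\xi$. Any finite sequence of moves is realized by an admissible $W$: multiply the potentials by bump functions of $s$ with integral one and disjoint supports, and add them. Their contributions to $H$ add as well.

*Step 1: approximating $\Phi$.* Translate so that $0\in\operatorname{int}K$. The embeddings $(\Phi(tv)-\Phi(0))/t+t\Phi(0)$ join $\Phi$ to $D\Phi(0)$, which is joined to the identity in $GL_d^+$. By isotopy extension, $\Phi$ agrees on $K$ with the time-one map of a compactly supported time-dependent vector field.

By the Lie–Trotter formula, this map is a limit of finite compositions of flows of fields $h(v)e_j$ with $h$ smooth and compactly supported. The convergence is in $C^r$, as one sees by applying the formula to the induced flows on $r$-jets.

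For such a field, put $A(v)=\int_0^{v_j}h\,dv_j$. Let $\Delta$ multiply $v_j$ by $\eta>0$; this is the move with potential $(\log\eta)v_j^2/2$. Apply $\Delta$, then the move with potential $\eta^2A\circ\Delta^{-1}$, then $\Delta^{-1}$. The result is the time-one map of

$$\eta^2\Delta^{-2}\nabla A=he_j+\eta^2\sum_{i\ne j}\partial_iA\,e_i .$$

As $\eta\to0$, it converges with all derivatives on compact sets to the time-one map of $he_j$.

We thus obtain $\widetilde\Phi$ as a finite composition of moves that do not involve $\xi$. By compactness, their contribution to $H$ from starting points in $K$ is at least $-MI$, for some $M$ independent of $m_*$.

*Step 2: stretching $\xi$.* In the $(\xi,v_j)$-plane, the potentials $\xi v_j$ and $v_j^2/2$ generate the linear fields

$$\begin{pmatrix}0&m_*\\1&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

These generate the Lie algebra $\mathfrak{gl}_2$, so their one-parameter groups generate $GL_2^+$. In particular, $\operatorname{diag}(L^{1/d},1)$ is a finite product of such moves. By Liouville's formula, this product contributes $(\log L/d)\,e_je_j^\top$ to $H$.

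Do this for every $j$, after the moves of Step 1. We obtain

$$\Theta(\xi,v)=(L\xi,\widetilde\Phi(v)),\qquad H\succeq(\log L/d-M)I\ \text{ on }C.$$

Set $L_0=e^{d(M+1)}$.

*Step 3: acting on one copy of $C$ only.* Let $S$ be the linear move with potential $\xi v_1$, and put $e=S(1,0)$. The $v$-component of $e$ is a positive multiple of $e_1$. After applying $S$, the starting sets in (2) and (3) become $p_*e+S(C)$ and $\nu p_*e+S(C)$.

Next apply the moves of $S\Theta S^{-1}$, recentered at $\nu p_*e$. Then translate successively by $p_*(0,e_2)$, by $(\alpha-\nu)p_*e$, and by $-p_*(0,e_2)$. Translations are moves with linear potentials. These middle moves carry $\nu p_*e+S(\xi,v)$ to $\alpha p_*e+S\Theta(\xi,v)$.

During the middle moves, the $v$-projection of the second set stays within a distance independent of $p_*$ from $p_*$ times a fixed polygonal path. That path avoids the $v$-component of $e$. For large $p_*$ there is therefore a smooth $\chi(v)$ that equals $1$ near all these positions and vanishes near the $v$-projection of $p_*e+S(C)$. Multiply every middle potential by $\chi$. The potentials remain affine in $\xi$, the second set moves as before, and the first set stays fixed.

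Finish with $S^{-1}$. Translations and $S^{\pm1}$ contribute nothing to $H$, so (2) and (3) hold. ∎

**Proof of Theorem 1.** Write $z=(s,w)\in\mathbb R\times\mathbb R^d$ and $m(x)=1-x^2$. Take $\widetilde\Phi$ and $L_0$ from Lemma 2 with tolerance $\delta/2$. We will choose $\mu$ small, then $p_*$ and $W$, and finally $\lambda$ small.

*Step 1: the base oscillation.* Fix a smooth compactly supported $k:\mathbb R\to\mathbb R$ with

$$k=0\text{ on }[-\tfrac14,\tfrac14],\quad k<1\text{ on }(-1,1),\quad k(\pm1)=1,\quad k'(1)=3,\quad k'(-1)=-1 .$$

For small $\mu>0$, define functions $X,b,a$ of $s$ by

$$X=\beta-\mu(1-k),\qquad b=\frac{X'}{m(X)},\qquad a'=1+X'b,\qquad\int_{-1}^1a\,ds=0 .$$

Set $m_*=m(\beta-\mu)$, $c_+=X'(1)=3\mu$ and $c_-=-X'(-1)=\mu$. Define

$$\rho(s)=\exp\Big(-\!\int_0^s(2Xb+X'b')\Big),\qquad \kappa_\pm=\pm\frac{a(\pm1)\rho(\pm1)}{c_\pm},$$

$$\gamma_+=\int_0^1(ab'-b)\rho\,ds,\qquad\gamma_-=\int_{-1}^0(ab'-b)\rho\,ds .$$

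As $\mu\to0$, we have $a=s+O(\mu^2)$, $\rho=1+O(\mu)$, and $b=\mu k'/m(\beta)+O(\mu^2)$ in $C^1$. Integration by parts gives

$$\int_0^1(sk''-k')=k'(1)-2=1,\qquad\int_{-1}^0(sk''-k')=k'(-1)+2=1 .$$

Therefore $\gamma_\pm\sim\mu/m(\beta)$, $\kappa_+\sim1/(3\mu)$ and $\kappa_-\sim1/\mu$. Put

$$\nu=\frac{\kappa_++\gamma_++\gamma_-}{\kappa_-},\qquad\alpha=1+\frac{\gamma_-(1-\nu)}{\gamma_+},\qquad L=\frac1\nu\Big(\alpha+\frac{\kappa_+}{2\gamma_+}\Big).$$

Then $\nu\to1/3$, $\alpha\to5/3$ and $L\to\infty$. Fix $\mu$ such that $\gamma_\pm,\kappa_\pm>0$, $0<\nu<1<\alpha$ and $L\ge L_0$. Take $p_*$ and $W$ from Lemma 2, with

$$p_*>1,\qquad(\alpha-1)p_*>L\nu+1 .\tag{4}$$

*Step 2: the function $P$.* For $\lambda>0$ let

$$P=a(s)+(x_0-X(s))\,b(s)+\lambda^2W\Big(s,\frac{x_0-\beta+\mu}{\lambda},\frac w\lambda\Big).$$

This is affine in $x_0$. Substitute $x_0=X(s)+\lambda\xi$ and $w=\lambda v$. Since $X=\beta-\mu$ and $b=0$ for $|s|\le1/4$, free ascent under (D2) becomes

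$$\begin{aligned}
ds/d\tau&=\partial_sP=1+\lambda\xi b'+\lambda^2\partial_sW,\\
d\xi/d\tau&=-(2Xb+X'b')\xi-\lambda b\xi^2+m(X+\lambda\xi)\,\partial_\xi W,\\
dv/d\tau&=\nabla_vW .
\end{aligned}$$

On bounded sets and for small $\lambda$, we can use $s$ as the independent variable. The resulting equations are the same for ascent and descent, and they are smooth in $\lambda$ at $0$.

At $\lambda=0$ they reduce to (1) on $[-1/4,1/4]$. Outside this interval $v$ is constant, while $\xi=\rho(s)\xi_+$ on the right and $\xi=\rho(s)\xi_-$ on the left, where $\xi_\pm=\xi(\pm1/4)$. Along both free and halted motion,

$$P\,d\tau=\frac{P}{\partial_sP}\,|ds|=\big[a-\lambda\xi(ab'-b)+O(\lambda^2)\big]\,|ds|,\tag{5}$$

where the remainder is $\lambda^2$ times a smooth function.

*Step 3: the ends of a stroke.* Near $s=\pm1$ write $s=\pm(1+\lambda\sigma)$. Then

$$\frac{x_0-\beta}{\lambda}=\frac{X(s)-\beta}{\lambda}+\xi=c_\pm\sigma+\xi+O(\lambda),\tag{6}$$

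which is again smooth at $\lambda=0$. Label wall points near $s=1$ by $(p,v)$ and those near $s=-1$ by $(q,v)$, where their values of $\sigma$ are

$$\sigma_+=-\rho(1)p/c_+,\qquad\sigma_-=-\rho(-1)q/c_- .$$

At $\lambda=0$, a downstroke starting at $p$ has $\xi_+=p$, and an upstroke starting at $q$ has $\xi_-=q$.

Since $b(1)>0>b(-1)$, either stroke leaves the wall transversally at its starting end and is pushed against the wall at its far end. For some $c'>0$ we have $\beta-X(s)\ge c'(1-|s|)$ on $[-1,1]$. As $\xi$ is bounded, contact with the wall can occur only within $O(\lambda)$ of $s=\pm1$. There, (6) is strictly monotone in $\sigma$ along free motion. So the free path meets the wall again at a single point near the far end. Its coordinate $\sigma$ is smooth in the data and in $\lambda$, with limit $-\rho(\pm1)\xi_\pm/c_\pm$. After contact, $v$ is constant and $\xi=(\beta-X(s))/\lambda$.

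Integrate (5) from $-1-\lambda\sigma_-$ to $1+\lambda\sigma_+$, with the far endpoint beyond the contact, and divide by $\lambda$. Since $\int_{-1}^1a=0$, the result is smooth in the data, in $\sigma_\pm$, and in $\lambda$ up to $\lambda=0$. The halted part has length $O(\lambda)$, so the limit is

$$a(1)\sigma_++a(-1)\sigma_--\gamma_+\xi_+-\gamma_-\xi_- .$$

Thus the limiting stopping rule, for either stroke, is

$$\kappa_-q=\kappa_+p+\gamma_+\xi_++\gamma_-\xi_- .\tag{7}$$

The endpoint it prescribes lies strictly beyond the contact exactly when

$$q<\xi_-\ \text{ for a downstroke},\qquad p<\xi_+\ \text{ for an upstroke}.\tag{8}$$

Suppose (8) holds on a compact set of starting data. Since $\kappa_\pm\ne0$, the implicit function theorem gives regular strokes for all small $\lambda>0$. Their endpoints are jointly smooth in the data and in $\lambda$ up to $0$. They therefore converge in $C^r$ to those given by (7).

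*Step 4: the return map.* Let $\iota(u,v)$ be the wall point near $s=1$ with labels $p=p_*+u$ and $v$. The map $\iota$ is an affine bijection. Take $(u,v)\in C$ and compute at $\lambda=0$.

On the downstroke, (2) gives $\xi_-=\xi_+=p$ and leaves $v$ unchanged. By (7), $q=\nu p$. This is less than $p$, so (8) holds.

The upstroke starts with $\xi_-=q=\nu p_*+\nu u$. By (3), it replaces $v$ by $\widetilde\Phi(v)$ and has

$$\xi_+=\alpha p_*+L\nu u=\alpha p+\frac{\kappa_+}{2\gamma_+}u .$$

Let $p'$ be its final label. Subtracting the two instances of (7) gives

$$\kappa_+(p'-p)=\gamma_+p+\gamma_-(1-\nu)p-\gamma_+\xi_+=\gamma_+(\alpha p-\xi_+)=-\kappa_+u/2 .$$

So $p'=p_*+u/2$, and (4) gives $p'<\xi_+$, which is (8). Hence $\iota^{-1}R\,\iota$ converges to $(u/2,\widetilde\Phi(v))$ in $C^r(C)$ as $\lambda\to0$.

*Step 5: the matrix $\mathcal H$.* Along both strokes,

$$\partial_s^2P=-X'b'+O(\lambda),\qquad\partial_s\nabla_wP=O(\lambda),\qquad\nabla_w^2P=\nabla_v^2W .$$

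The integrals of $X'b'$ over the two strokes cancel in the limit. By (2) and (3), $\mathcal H$ converges uniformly to $\operatorname{diag}(0,H)$ with $H\succeq I$.

Finally, make an orthogonal change of the coordinates $z$ so that the $s$-axis points along $(1,\dots,1)$. This preserves the form of (D2). Every diagonal entry of the limiting matrix is now at least $1-1/D$. Any sufficiently small $\lambda$ proves the theorem. ∎

**Proof of Proposition 3.** We may assume $\delta<1$. Approximate $P(\pm1,\cdot)$ in $C^r(Q)$, as closely as needed, by real trigonometric polynomials $P_\pm(z)=\sum_\omega c_{\pm,\omega}e^{i\omega\cdot z}$. Put

$$\psi_\pm(z)=\sum_\omega c_{\pm,\omega}\,e^{|\omega|^2/2}e^{i\omega\cdot z},$$

and choose $c>0$ with $c\|\psi_\pm\|_\infty\le\delta/2$.

Let $\zeta_0$ be the action of member $0$. Let $Z_j$ be the sum of the actions in block $j$, divided by $\sqrt N$. At the synchronized state $z$,

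$$\mathbb E_z\,e^{i\omega\cdot Z}=\prod_j\Big(\cos\frac{\omega_j}{\sqrt N}+\frac{iz_j}{\sqrt N}\sin\frac{\omega_j}{\sqrt N}\Big)^N\longrightarrow e^{i\omega\cdot z-|\omega|^2/2}.$$

Hence $\mathbb E_z\psi_\pm(Z)\to P_\pm(z)$.

Choose $f$ at random, independently for each value of $(\zeta_0,Z)$. With probability $1-\delta/2$ use the XOR value, which $(\zeta_0,Z)$ determines. Otherwise use a random sign with mean $2c\,\psi_{\zeta_0}(Z)/\delta$. The expected value of $f$ is

$$(1-\delta/2)\,\mathrm{XOR}+c\,\psi_{\zeta_0}(Z).$$

The extension of XOR is $x_0\prod_j(z_j/\sqrt N)^N$, which tends to $0$. The variance of $F^{(N)}(\pm1,z)$ is at most the largest atom of the law of $Z$, which also tends to $0$. Thus $F^{(N)}(\pm1,z)\to cP_\pm(z)$ in probability for every real $z$. Likewise, the fraction of inputs on which $f\ne\mathrm{XOR}$ has mean at most $\delta/2$ and variance tending to $0$.

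We can therefore choose functions $f$ along a subsequence of $N$ so that this fraction is at most $\delta$ and the convergence holds at all rational $z$.

Since $|f|=1$, for complex $z$ we have

$$|F^{(N)}(\pm1,z)|\le\prod_j\Big(\frac{|1+z_j/\sqrt N|+|1-z_j/\sqrt N|}{2}\Big)^N\le\prod_j\Big(1+\frac{|z_j|^2}{N}\Big)^{N/2}\le e^{|z|^2/2}.$$

By Montel's theorem and the identity theorem, the convergence is locally uniform on $\mathbb C^D$, and hence holds with all derivatives. Both $F^{(N)}$ and $P$ are affine in $x_0$, which finishes the proof. ∎

**Proof of Theorem 2.** Decrease $\delta$ so that every map within $\delta$ of $\widehat\Phi$ sends $C$ into its interior. Take $P$ from Theorem 1 with tolerance $\delta/2$. Let $Q$ contain, in its interior, the $z$-coordinates of all the strokes in that theorem. Apply Proposition 3 with $r+2$ derivatives, $\delta'$ small and $N$ large. This gives claim 1.

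*Synchronized states.* These states are invariant by symmetry. On them, a member $i$ of block $j$ has $\partial_iF=N^{-1/2}\partial_{z_j}F^{(N)}$. So in the coordinates $(x_0,z)$ the field $V$ is

$$\Big((1-x_0^2)\,\partial_0F^{(N)},\ \big((1-z_j^2/N)\,\partial_{z_j}F^{(N)}\big)_j\Big).$$

Dividing $F^{(N)}$ and $V$ by $c$ only reparametrizes strokes. After this division, the pair is as close as we wish in $C^{r+1}$ to the pair in (D2). Lemma 1 gives claim 2, with $\iota$ now followed by the inclusion of the synchronized states.

Write $\oint$ for the sum of the integrals over the two strokes. The quantities

$$h_j=\oint\varepsilon\,(1-z_j^2/N)\,\partial_{z_j}^2F^{(N)}\,d\tau$$

are unchanged by the division by $c$. By Lemma 1 they are uniformly close to $\mathcal H_{jj}$, so they are positive on $\iota(C)$.

*Attraction.* The strokes from $\iota(C)$ are also regular in the full state space of team 1. By Lemma 1, $R$ is smooth on a neighborhood of $\iota(C)$ in the wall.

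Let $i,i'$ belong to block $j$, and put $\ell_i=\operatorname{artanh}x_i$. Since $F$ is multilinear and symmetric in $x_i$ and $x_{i'}$,

$$\frac{d}{d\tau}(\ell_i-\ell_{i'})=\varepsilon(\partial_iF-\partial_{i'}F)=-\varepsilon\,(x_i-x_{i'})\,\partial_i\partial_{i'}F .$$

One return therefore multiplies $\ell_i-\ell_{i'}$ by

$$\exp\Big(-\oint\varepsilon\,\frac{x_i-x_{i'}}{\ell_i-\ell_{i'}}\,\partial_i\partial_{i'}F\,d\tau\Big),\tag{9}$$

where the quotient is extended continuously to $x_i=x_{i'}$. At synchronized states the quotient is $1-z_j^2/N$, and $\partial_{z_j}^2F^{(N)}=(N-1)\,\partial_i\partial_{i'}F$. Thus (9) equals $e^{-h_j/(N-1)}<1$ on $\iota(C)$. By continuity and compactness, it is bounded by a constant below $1$ nearby.

For a wall point $x$, let $\bar x$ be the synchronized point obtained by averaging the $\ell_i$ within blocks. Let $\mathcal N$ consist of the wall points with $\bar x\in\iota(\operatorname{int}C)$ and $|\ell_i-\ell_{i'}|<h$ within every block. For small $h$, the map $R$ contracts these differences uniformly. It also keeps $\bar x$ in $\iota(\operatorname{int}C)$, because $R(\iota(C))$ is a compact subset of that set. This proves claim 3.

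*An open set of initial states.* For small $h$, we have $F>0$ and $\partial_0F>0$ on the closure of $\mathcal N$, because regular downstrokes start there. Let $\mathcal Z$ be a small open piece of the hypersurface of regular zeros, with compact closure in that hypersurface.

Consider the smooth field obtained from (D1) by freezing $x_0=\beta$. It is transverse to $\mathcal N\times\mathcal Z$, since there

$$\dot G=-\eta_2F\sum_j(1-y_j^2)(\partial_jG)^2<0 .$$

Flow $\mathcal N\times\mathcal Z$ backward along this field for times in $(t_1,2t_1)$, with $t_1$ small. Before these paths reach $\mathcal N\times\mathcal Z$, we have $G\,\partial_0F>0$, so they are halted solutions of the restricted RD. We obtain a relatively open subset of $\{x_0=\beta\}$, and the free field points strictly outward on its closure.

Flow that subset backward along the free field for times in $(0,t_2)$, with $t_2$ small, and call the result $U$. By the flow-box theorem, applied twice, $U$ is open and its entry map onto $\mathcal N$ is a submersion. Proposition 1 describes the subsequent motion.

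The strokes issued from the closure of $\mathcal N$ form a compact family, so $J$ is uniformly bounded on them. The identity $\eta_1E=-\eta_2J$ then bounds $\phi$ uniformly for $y^\circ\in\mathcal Z$. Hence all orbits from $U$ stay in a compact subset of the open cube. This proves claim 4. ∎

### A.3 OMITTED PROOFS OF SECTION 5

We use three classical facts.

- **(F1)** Some smooth orientation-preserving embedding of the closed planar disc into its interior has a topologically mixing hyperbolic attractor with one unstable direction (Plykin, 1974). This attractor contains infinitely many periodic orbits.
- **(F2)** Under a $C^1$-small perturbation, a hyperbolic attractor of a diffeomorphism continues to a hyperbolic attractor with conjugate dynamics and the same unstable dimension (Katok & Hasselblatt, 1995, Ch. 18).
- **(F3)** A transitive hyperbolic attractor of a $C^2$ diffeomorphism carries a probability measure of full support to which the empirical measures of Lebesgue-almost every point in a neighborhood converge (Bowen, 1975; Ruelle, 1976).

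**Proof of Theorem 3.** Let $\Phi$ be the product of $k$ copies of the map in (F1), acting on a product of discs. Then $\widehat\Phi$ has a mixing hyperbolic attractor with $k$ unstable directions. Apply Theorem 2 with $r=1$ and a sufficiently small tolerance. By (F2), the restriction of $R$ to $\iota(C)$ has a conjugate hyperbolic attractor $\Lambda$.

The map $R$ commutes with permutations within blocks. At synchronized points its derivative therefore preserves both the synchronized directions and the complementary directions that sum to zero in every block. By (9), it acts on the latter by the positive factors $e^{-h_j/(N-1)}$, which are uniformly below $1$. So $\Lambda$ is hyperbolic for the full map $R$, still with $k$ unstable directions. Since $R$ is injective on $\Lambda$ and has invertible derivative there, it is a diffeomorphism near $\Lambda$.

Thicken a trapping neighborhood of $\Lambda$ in $\iota(C)$, as in the construction of $\mathcal N$. The result is a trapping neighborhood in the wall. Its maximal invariant set is synchronized, by the contraction (9), and therefore equals $\Lambda$. Thus $\Lambda$ is an attractor of the full map, and (F3) applies.

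Let $U'$ be the preimage, under the entry map, of a small neighborhood of $\Lambda$. Preimages of null sets under a submersion are null, so the returns equidistribute for almost every initial state in $U'$. The limit set of such an orbit contains $\Lambda\times\{y^\circ\}$, which meets infinitely many distinct closed orbits. It is therefore neither a point nor a closed orbit.

Finally, let $n_2=1$, so that $y^\circ=0$. A continuous invariant function is constant on $\Lambda\times\{0\}$, because $R$ has a dense orbit in $\Lambda$. Every orbit from $U'$ accumulates on this set, so the function takes the same value throughout $U'$. ∎
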